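# How Much of the Conditional SDF Can Complexity Span? Sharp Bounds for Managed Portfolios

Claude

*Autonomous unpublished manuscript*

JEL No. C58, G11, G12

**ABSTRACT**

We determine how much of the conditional Sharpe ratio can be reached by arbitrarily many portfolios managed on each stock's own characteristics. Stocks draw characteristics independently from a fixed distribution, loadings are arbitrary functions of characteristics, and factors explain at most a share $\rho$ of each stock's variance. Squared Sharpe ratios are averaged over a Kozak–Nagel–Santosh prior for risk premia. We prove that, in large markets, managed portfolios attain at least the fraction $(1+\sqrt{1-\rho})/2$ of the conditional optimum. An example shows that no number of nonlinear factors can improve this constant. With no bound on $\rho$, the large-market guarantee is one half under this prior and zero under every other power-law prior. We also give bounds for a time-varying distribution of characteristics.

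## 1 Introduction

A factor pricing model tries to replicate the conditional stochastic discount factor (SDF) of Hansen and Richard (1987) with a fixed combination of managed portfolios:

$$M_{t+1}=1-\sum_{p=1}^P\lambda_pF_{p,t+1},\qquad F_{p,t+1}=\sum_{i=1}^N S_p(x_{i,t})R_{i,t+1}.\tag{1}$$

Here $x_{i,t}$ collects the characteristics of stock $i$ and the $S_p$ are nonlinear features. However large $P$ is, the position in a stock depends only on that stock's characteristics. The conditionally efficient portfolio also responds to which other stocks are available as hedges.

Didisheim, Ke, Kelly, and Malamud (2023), or DKKM, show in their Proposition 2 that this difference vanishes in their high-complexity limit. That proposition is what makes their analysis of ridge portfolios a theory of the conditional SDF. Their assumptions, however, force factors to explain a share $O(1/N)$ of the average stock's variance. We ask how far the result extends when that share does not vanish.

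### 1.1 Limits to Spanning

Suppose that characteristics are independent draws from a fixed distribution and that no stock has a factor $R^2$ above $\rho$. The number of factors and the shape of the loadings are unrestricted. We average squared Sharpe ratios over a version of the prior of Kozak, Nagel, and Santosh (2020), or KNS. Under this prior, a factor's expected squared Sharpe ratio is proportional to the variance share it explains.

Our main result is that, as $N\to\infty$, the worst-case ratio of the managed-portfolio optimum to the conditional optimum converges to

$$\frac{1+\sqrt{1-\rho}}{2}.\tag{2}$$

The lower bound caps the gain from any model that shares information across stocks. At $\rho=0.3$, such a model can raise the root-mean-square Sharpe ratio by at most 4.4%. For any $\rho$, it can gain at most a factor $\sqrt2$.

The matching example satisfies every assumption of DKKM's proposition except one trace bound. In it, no model of the form (1) approaches the conditional SDF, even with unlimited features and data.

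### 1.2 The Role of the Prior

KNS consider a family of priors indexed by an exponent $\eta$ and select $\eta=2$ on economic grounds. Spanning singles out the same exponent. With a fixed distribution of characteristics and no bound on $\rho$, the worst-case ratio is exactly $N/(2N-1)$ at $\eta=2$. It has order $N^{-|1-2/\eta|}$ for every $\eta\ge1$ and is zero for $\eta<1$.

The guarantee at $\eta=2$ survives time variation in the distribution of characteristics. Suppose that the current density, relative to its long-run average, has second moment at most $\Lambda$. Then (2) divided by $\Lambda$ remains a lower bound. With no bound on $\rho$, the sharp large-market constant is $1/(1+\Lambda)$.

### 1.3 Literature

Strategies of the form (1) go back to Brandt et al. (2009). Besides DKKM, the closest work is Kozak and Nagel (2023) and its extension by Filipović and Schneider (2024). They characterize when characteristic-based factors span the SDF exactly. We bound the loss when exact spanning fails. Daniel et al. (2020), Kelly et al. (2025), and Avramov and He (2026) develop methods that use hedging or cross-asset information. Our bounds limit the population value of such methods in our environment.

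Mathematically, we study the expectation of a regularized random projection. Dereziński et al. (2020) and Dereziński and Rebrova (2023) give precise estimates for expected projections under sub-Gaussian conditions. Those conditions exclude sparse loadings such as dummies for many small industries.

The conditional optimum at $\eta=2$ is also the variance explained by a Gaussian process regression. The elementary bounds in our Lemma 1 are of a type known in that literature (Opper and Vivarelli, 1999; Sollich and Halees, 2002). Comparing them factor by factor gives only the constant $1-\rho$. The new ingredient behind (2) is a distribution-free inequality, Lemma 3. Its proof uses the positivity of power series of inner products (Schoenberg, 1942).

Section 2 describes the environment. Section 3 presents the bound and the example. Section 4 varies the assumptions, and Section 5 concludes. Proofs are in the appendices.

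## 2 Environment

### 2.1 Assets and Characteristics

**Assumption 1 (Characteristics).** *Given an aggregate state $Z_t$, the characteristics $x_{1,t},\dots,x_{N,t}$ are i.i.d. Their conditional law has density $h_t$ with respect to their unconditional law $\pi$, and $E[h_t(x)^2]\le\Lambda$ for all $x$.*

The case $\Lambda=1$ is a fixed cross-sectional distribution. Only the distribution at a single date matters, so characteristics may be persistent.

We take each stock's volatility to be a function of its characteristics and divide returns by it. This changes neither class of strategies defined below.

**Assumption 2 (Returns).** *For some $K<\infty$ and some function $b$ with values in $\mathbb R^K$,*

$$R_{t+1}=B_tf_{t+1}+\varepsilon_{t+1},$$

*where $B_t$ has rows $b(x_{i,t})'$ and $\|b(x)\|^2\le\rho<1$. The factors satisfy $E_t[f_{t+1}]=\nu$ and $\mathrm{Var}_t[f_{t+1}]=I$. The shocks have conditional mean zero, are conditionally uncorrelated with the factors, and have conditional covariance $D_t=\mathrm{diag}(1-\|b(x_{i,t})\|^2)$.*

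Returns thus have conditional mean $\mu_t=B_t\nu$ and conditional covariance $C_t=B_tB_t'+D_t$, which has unit diagonal. We rotate the factors and discard those with no loadings, so that

$$\int bb'\,d\pi=\mathrm{diag}(\omega_1,\dots,\omega_K),\qquad \omega_j>0.$$

Then $\omega_j$ is the average variance share of factor $j$.

### 2.2 Two Efficient Frontiers

A *strategy* is any square-integrable portfolio $w_t$ known at time $t$. An *own-stock strategy* has $w_{i,t}=g(x_{i,t})$ for some $g\in L^2(\pi)$. Consider

$$\sup_w E[2w_t'\mu_t-w_t'C_tw_t]=\sup_w\frac{E[w_t'\mu_t]^2}{E[w_t'C_tw_t]}.\tag{3}$$

Over all strategies, its value is the average squared conditional Sharpe ratio, $\Theta(\nu)=E[\mu_t'C_t^{-1}\mu_t]$. Over own-stock strategies, we denote its value by $\Theta^\circ(\nu)$.

Every model (1) is an own-stock strategy. Its best value converges to $\Theta^\circ(\nu)$ as $P\to\infty$ whenever the features have dense span in $L^2(\pi)$. So $\Theta^\circ$ is the value of unlimited complexity.

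The unconditional Sharpe ratio used by DKKM adds $\mathrm{Var}[w_t'\mu_t]$ to the denominator of (3). For an own-stock strategy, that term is at most $s^2E[w_t'C_tw_t]$. In general one can take $s=\|\nu\|$, by Cauchy–Schwarz. When $\Lambda=1$, independence lets one take $s=\sup_x|b(x)'\nu|$, the largest Sharpe ratio of a single stock. The best own-stock squared unconditional Sharpe ratio therefore lies between $\Theta^\circ/(1+s^2)$ and $\Theta^\circ$, and no strategy exceeds $\Theta$.

**Assumption 3 (Risk Premia).** *The vector $\nu$ is drawn once, independently of the characteristics, with $E[\nu\nu']=\kappa\,\mathrm{diag}(\omega_j^{\eta-1})$ for some $\kappa>0$.*

This is the KNS family applied to the common factors of volatility-scaled returns. The case $\eta=2$ arises when expected returns are covariances with a diversified portfolio whose weights favor no direction. Formally, $\nu=\int gb\,d\pi$, where $g$ has mean-zero, uncorrelated coefficients of equal variance on the orthonormal functions $b_j/\sqrt{\omega_j}$.

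We define the *spanning efficiency* of an economy as

$$\mathcal E=\frac{E_\nu[\Theta^\circ(\nu)]}{E_\nu[\Theta(\nu)]}.$$

Both investors know $\nu$. Let $e_N(\rho,\Lambda,\eta)$ be the infimum of $\mathcal E$ over economies satisfying Assumptions 1–3. Let $e_N(1,\Lambda,\eta)$ be the further infimum over $\rho<1$.

### 2.3 Spanning When Factors Are Negligible

We first isolate what drives DKKM's result. In their notation, $R_{t+1}=S_t\tilde F_{t+1}+\varepsilon_{t+1}$ and $S_t=\Sigma^{1/2}X_t\Psi^{1/2}$. The entries of $X_t$ are independent and standardized, with fourth moments at most $m_4$. Let $\tilde M_{t+1}=1-E_t[R_{t+1}]'E_t[R_{t+1}R_{t+1}']^{-1}R_{t+1}$ be the conditional SDF. Let $M_{t+1}=1-\lambda'S_t'R_{t+1}$, with $\lambda$ minimizing $E[M_{t+1}^2]$.

**Proposition 1.** *Suppose $E_t[R_{t+1}]=S_t\lambda_F$ and $E_t[R_{t+1}R_{t+1}']=S_t\Sigma_FS_t'+\sigma_\varepsilon I$, with $\lambda_F$, $\Sigma_F$, and $\sigma_\varepsilon>0$ constant over time. Then, for every $N$ and $P$,*

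$$E[(M_{t+1}-\tilde M_{t+1})^2]\le\delta:=\max(2,m_4-1)\,\frac{\mathrm{tr}(\Sigma^2)\,\mathrm{tr}(\Psi\Sigma_F)}{\sigma_\varepsilon\,\mathrm{tr}\,\Sigma}.$$

DKKM assume that $\mathrm{tr}\,\Sigma$, $\mathrm{tr}\,\Sigma_F$, and $\|\Psi\|$ are bounded and that $\mathrm{tr}(\Sigma^2)/(\mathrm{tr}\,\Sigma)^2\to0$. Hence $\delta\to0$. Neither large $P$ nor their condition (15) on risk premia is needed. The same trace bounds cap factor variance per stock at $\mathrm{tr}\,\Sigma\cdot\mathrm{tr}(\Psi\Sigma_F)/N=O(1/N)$. We now drop this restriction.

## 3 Limits to Spanning

### 3.1 The Lower Bound

**Theorem 2.** *Under Assumptions 1–3 with $\eta=2$, for every $N$,*

$$\mathcal E\ \ge\ \frac{N}{N+2}\cdot\frac{1+\sqrt{1-\rho}}{2\Lambda}.$$

The proof treats hedging capacity as a budget. Let $q_j$ be the fraction of factor $j$'s squared Sharpe ratio that the stocks deliver to a conditional investor. Lemma 3 implies

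$$\sum_j\Big[q_j+(1-\rho)\frac{q_j^2}{1-q_j}\Big]\le(N+2)\sum_j\omega_j.\tag{4}$$

The right side is essentially the market's total factor exposure. The second term on the left is the cost of hedging with stocks that carry idiosyncratic risk. It explodes as a factor becomes fully replicable.

When $\Lambda=1$, managed portfolios deliver about $N\omega_j/(1+N\omega_j)$. Strong factors therefore leave little to gain. Very weak factors carry little premium under the KNS prior. What remains is the intermediate range, where (4) restricts the conditional investor.

### 3.2 An Economy That Attains the Bound

**Theorem 3.** *Fix $\rho\in(0,1)$ and put $a=\sqrt{1-\rho}$. Let $K=\lfloor\rho N\rfloor$, let the $x_{i,t}$ be i.i.d. uniform on $\{-1,1\}^K$, and let $b(x)=x/\sqrt N$.*

*(i) The ratio $\Theta^\circ(\nu)/\Theta(\nu)$ is the same for every $\nu\ne0$ and converges to $(1+a)/2$. Consequently,*

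$$\lim_{N\to\infty}e_N(\rho,1,2)=\frac{1+\sqrt{1-\rho}}2.$$

*(ii) Let $\nu\sim N(0,\theta^2I/K)$ with $\theta>0$. For any own-stock strategies $w$, which may depend on $\nu$, the model $M_{t+1}=1-w_t'R_{t+1}$ satisfies*

$$\liminf_{N\to\infty}E[(M_{t+1}-\tilde M_{t+1})^2]\ge\frac1{1+\theta^2/2}-\frac1{1+\theta^2/(1+a)}>0.$$

In DKKM's notation, this economy has $\Sigma=I/N$, $\Psi=I$, $\Sigma_\varepsilon=(1-K/N)I$, and $\lambda_F=\nu$. Their Assumption 2 and condition (15) hold, and the maximal Sharpe ratio is bounded. Only $\mathrm{tr}\,\Sigma_F=O(1)$ fails.

The shortfall cannot be detected with managed test assets. By its first-order condition, the own-stock SDF that minimizes $E[M_{t+1}^2]$ prices every own-stock portfolio exactly. Its population Hansen–Jagannathan distance on any such set is zero.

The gap also persists under learning. Suppose $\nu$ is unknown and characteristics are redrawn each period. The first criterion in (3) is linear in $\nu$, so a Bayesian investor replaces $\nu$ by its posterior mean. Part (i) then gives the same ratio for every training sample.

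The table shows the largest possible gain in root-mean-square Sharpe ratio from cross-stock information, for $\Lambda=1$ and $N\to\infty$. The last row comes from Theorem 5.

| Maximal factor $R^2$ | 0.30 | 0.50 | 0.75 | $\to1$ |
|---|---|---|---|---|
| KNS prior | 4.4% | 8.2% | 15.5% | 41.4% |
| Arbitrary premia | 19.5% | 41.4% | 100% | unbounded |

## 4 Time Variation and Other Priors

### 4.1 A Moving Cross-Section

**Theorem 4.** *Under Assumptions 1–3 with $\eta=2$,*

$$\mathcal E\ge\max\Big\{\frac{N}{N+(N-1)\Lambda},\ \min\Big(1-\rho,\frac1\Lambda\Big)\Big\}.$$

*Moreover:*

*(i) $e_N(1,1,2)=N/(2N-1)$ for every $N$.*

*(ii) $\lim_N e_N(1,\Lambda,2)=1/(1+\Lambda)$ for every $\Lambda\ge1$.*

*(iii) $\limsup_N e_N(\rho,\Lambda,2)\le1/\Lambda$ for every $\rho>0$. The limit exists and equals $1/\Lambda$ if $\Lambda(1-\rho)\ge1$.*

In the worst case, the conditional investor's advantage is $2+(\Lambda-1)$. The first term comes from hedging with the stocks that happen to be listed. The second is the variance of the cross-sectional density, to which own-stock strategies cannot respond.

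### 4.2 Why the KNS Exponent Is Special

**Theorem 5.** *Under Assumptions 1 and 2, the following hold.*

*(i) If $\Lambda=1$, then $\Theta^\circ(\nu)\ge(1-\rho)\Theta(\nu)$ for every $\nu$. For every $\eta<2$ and $\rho\in(0,1)$, $\lim_Ne_N(\rho,1,\eta)=1-\rho$.*

*(ii) Let $N\ge3$. If $\eta<1$, then $e_N(1,1,\eta)=0$. If $\eta\ge1$, then*

$$\tfrac14\,N^{-|1-2/\eta|}\le e_N(1,1,\eta)\le14\,N^{-|1-2/\eta|}.$$

*(iii) For any $\Lambda>1$ and $\rho>0$, the infimum of $\Theta^\circ(\nu)/\Theta(\nu)$ over $N$, economies, and $\nu\neq0$ is zero.*

At $\eta=2$, the large-market guarantee jumps from $1-\rho$ to (2). With no bound on $\rho$, it vanishes on both sides of $\eta=2$, for different reasons.

Below two, the premia sit in many weak factors. A conditional investor isolates them by hedging a dominant factor exactly.

Above two, the premium concentrates in the leading factor, which may itself be weak. A conditional investor isolates it by trading a rare pair of otherwise identical stocks.

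## 5 Conclusion

Once factors explain a nonvanishing share of stock variance, complexity alone need not recover the conditional SDF. With a fixed distribution of characteristics and the KNS prior, the worst-case shortfall in large markets is given exactly by (2).

We have not determined the exact constant for $\rho<1$ when $1<\Lambda<1/(1-\rho)$ or when $\eta>2$. Our results also require conditionally independent characteristics and features of a stock's own characteristics. They cover population ranks, but not the within-month sample ranks used in DKKM's empirical work.

## A Auxiliary Results

We drop time subscripts and write $\sigma=1-\rho$ and $a=\sqrt\sigma$. The $j$-th coordinate vector is $\mathbf e_j$. For a market of $n$ stocks drawn from the same economy, define

$$\Pi=B'C^{-1}B=I-(I+B'D^{-1}B)^{-1},\tag{5}$$

$$q_j^{(n)}=\Theta(\mathbf e_j)=E[\Pi_{jj}],\qquad \ell_j^{(n)}=\Theta^\circ(\mathbf e_j).$$

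We omit the superscript when $n=N$. Since $C$ has unit diagonal, conditional independence gives

$$\Theta^\circ(\nu)=n\sup_g\Big\{2\nu'\!\int gb\,d\pi-\int g^2d\pi-(n-1)E\Big\|\int gbh\,d\pi\Big\|^2\Big\}.\tag{6}$$

Both $\Theta$ and $\Theta^\circ$ are quadratic forms in $\nu$. Hence

$$\mathcal E=\frac{\sum_j\omega_j^{\eta-1}\ell_j}{\sum_j\omega_j^{\eta-1}q_j}.\tag{7}$$

**Lemma 1.** *Let $p_j=n\omega_j$.*

*(a) $0\le\ell_j^{(n)}\le q_j^{(n)}<1$. Also, $q_j^{(n)}$ is nondecreasing and $\ell_j^{(n)}/n$ is nonincreasing in $n$.*

*(b) $\sum_j(p_j-q_j^{(n)})=E\sum_iD_{ii}\big((C^{-1})_{ii}-1\big)\ge0$.*

*(c) $E[\Pi]\preceq\mathrm{diag}\big(p_j/(p_j+\sigma)\big)$.*

*(d) If $\Lambda=1$, then $\Theta^\circ(\nu)=\sum_j\ell_j^{(n)}\nu_j^2$ and $\ell_j^{(n)}=n\omega_j/(1+(n-1)\omega_j)$.*

**Proof.** Part (a) follows from (3), (5), and (6).

For (b), use $\mathrm{tr}\,\Pi=\mathrm{tr}(C^{-1}(C-D))$, $\sum_jp_j=E\sum_i(1-D_{ii})$, and $(C^{-1})_{ii}\ge1/C_{ii}=1$.

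For (c), use $B'D^{-1}B\preceq B'B/\sigma$ in (5), then Jensen's inequality for the matrix inverse.

For (d), $h=1$, so projecting $g$ on the span of the $b_j$ can only raise (6). The problem then separates across $j$. □

The next lemma bounds managed portfolios from below for any $\Lambda$.

**Lemma 2.** *Let $p_j=n\omega_j$, $L\ge\Lambda(n-1)/n$, $\beta\ge0$, and $\Gamma\ge1+\beta L$. Then*

$$\Gamma\sum_jp_j\ell_j^{(n)}\ge\sum_{p_j\le\beta}\Big[p_jq_j^{(n)}+\beta\big(p_j-q_j^{(n)}\big)\Big]+\sum_{p_j>\beta}\frac{\Gamma p_j^2}{1+Lp_j}.$$

**Proof.** The functions $\phi_j=b_j/\sqrt{\omega_j}$ are orthonormal in $L^2(\pi)$. Put $A_{jk}=E[(\int\phi_j\phi_kh\,d\pi)^2]$. This array is symmetric and nonnegative. Bessel's inequality gives $\sum_kA_{jk}\le E\int\phi_j^2h^2d\pi\le\Lambda$.

Take $g=H_jb_j$ in (6), with $H_j=1/(1+Lp_j)$:

$$\ell_j^{(n)}\ge2H_jp_j-H_j^2p_j-\tfrac{n-1}{n}H_j^2p_j\sum_kA_{jk}p_k.\tag{8}$$

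Let $W(p)=\Gamma p+(\beta-p)_+$ and $G(p)=W(p)p/(1+Lp)^2$. For $p\le\beta$,

$$G(p)=\frac{p}{1+Lp}\cdot\frac{\beta+(\Gamma-1)p}{1+Lp}.$$

Both factors are nondecreasing, and the second is at least $\beta$. For $p\ge\beta$, $G(p)=\Gamma(p/(1+Lp))^2$. So $G$ is nonnegative and nondecreasing, which implies

$$G(p_j)p_k+G(p_k)p_j\le G(p_j)p_j+G(p_k)p_k.$$

By symmetry of $A$, it follows that $\sum_{j,k}A_{jk}G(p_j)p_k\le\Lambda\sum_jG(p_j)p_j$. Multiplying (8) by $W(p_j)$ and summing therefore gives

$$\sum_jW(p_j)\ell_j^{(n)}\ge\sum_j\frac{W(p_j)p_j}{1+Lp_j}.$$

Each term on the right with $p_j\le\beta$ is at least $\beta p_j$. Move the terms $(\beta-p_j)_+\ell_j^{(n)}$ to the right and use $\ell_j^{(n)}\le q_j^{(n)}$. □

## B The Hedging Budget

**Lemma 3.** *In the market with $n=N+2$ stocks, let $p_j=n\omega_j$ and*

$$O_j=-E\sum_{i\ne k}(C^{-1})_{ik}B_{ij}B_{kj}.$$

*Then*

$$\sum_j\big(q_j^{(n)}+\sigma O_j-p_j\big)\le0,\qquad O_j\ge p_j-q_j^{(n)},\qquad O_j\ge\frac{q_j^2}{1-q_j}.$$

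**Proof.** For $i\ne k$, $\sum_jB_{ij}B_{kj}=C_{ik}$. Since $C^{-1}C=I$, we get $\sum_jO_j=E\sum_i((C^{-1})_{ii}-1)$. Lemma 1(b) and $D_{ii}\ge\sigma$ give the first claim.

Next, $O_j=E\sum_i(C^{-1})_{ii}B_{ij}^2-q_j^{(n)}$. The second claim follows from $(C^{-1})_{ii}\ge1$.

For the third claim, let $\mathcal G$ be generated by $Z$ and $x_3,\dots,x_n$. Let $Q=I-\Pi$, computed from these $N$ stocks. Then $0\preceq Q\preceq I$ and $E[Q_{jj}]=1-q_j$. Define

$$v(x)=1-\|b(x)\|^2+b(x)'Qb(x),\qquad u(x)=Q^{1/2}b(x)/\sqrt{v(x)}.$$

Because $b'Qb\le\|b\|^2$, we have $\|u(x)\|^2\le\|b(x)\|^2\le\rho$. Write $v_i=v(x_i)$ and $u_i=u(x_i)$.

The upper-left $2\times2$ block of $C^{-1}$ is the inverse of a Schur complement. That complement has diagonal entries $v_1,v_2$ and off-diagonal entry $b(x_1)'Qb(x_2)=\sqrt{v_1v_2}\,u_1'u_2$. Thus

$$-(C^{-1})_{12}=\frac{1}{\sqrt{v_1v_2}}\,\frac{u_1'u_2}{1-(u_1'u_2)^2}=\frac1{\sqrt{v_1v_2}}\sum_{m\ge0}(u_1'u_2)^{2m+1},$$

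and the series converges uniformly. Given $\mathcal G$, the variables $x_1$ and $x_2$ are i.i.d. Therefore

$$E\big[-(C^{-1})_{12}B_{1j}B_{2j}\,\big|\,\mathcal G\big]=\sum_{m\ge0}\Big\|E\big[B_{1j}v_1^{-1/2}u_1^{\otimes(2m+1)}\,\big|\,\mathcal G\big]\Big\|^2\ge y'Qy,$$

where $y=E[B_{1j}b(x_1)/v_1\mid\mathcal G]$ and we kept only the term $m=0$. By exchangeability and Cauchy–Schwarz,

$$O_j\ge n(n-1)E[y'Qy]\ge n(n-1)\frac{E[\mathbf e_j'Qy]^2}{1-q_j}.$$

Now remove stock 2. In the remaining market, block inversion shows that the first row of $C^{-1}B$ is $b(x_1)'Q/v_1$. By exchangeability, $q_j^{(n-1)}=(n-1)E[\mathbf e_j'Qy]$. Hence

$$O_j\ge\frac n{n-1}\,\frac{(q_j^{(n-1)})^2}{1-q_j}\ge\frac{q_j^2}{1-q_j}.\qquad□$$

## C Proof of Theorem 2

Put $\alpha=1/(2+2a)$ and $\beta=\alpha\rho=(1-a)/2$.

**Lemma 4.** *For $p\ge\beta$ and $0\le q<1$,*

$$pq-\alpha\Big[q+\sigma\max\Big(p-q,\frac{q^2}{1-q}\Big)-p\Big]\le\frac{4\alpha p^2}{1+p}.$$

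**Proof.** For $q\ge p/(1+p)$, the claim follows from the identity

$$\frac{4p^2}{1+p}+q+\frac{a^2q^2}{1-q}-p-2(1+a)pq=(1-p)^2\Big(q-\frac p{1+p}\Big)+\frac{\big(aq-p(1-q)\big)^2}{1-q}.$$

For $q\le p/(1+p)$, the maximum equals $p-q$. The left side of the claim is then $(p-\beta)q+\beta p$. This is largest at $q=p/(1+p)$, which is already covered. □

Let $n=N+2$, $p_j=n\omega_j$, and $d_j=q_j^{(n)}+\sigma O_j-p_j$. Apply Lemma 2 with $L=\Lambda$ and $\Gamma=4\alpha\Lambda$. Its condition holds because $4\alpha-1=(1-a)/(1+a)\ge\beta$, so that $\Gamma-\beta\Lambda\ge\Lambda\ge1$. We show that the $j$-th term on the right of Lemma 2 is at least $p_jq_j-\alpha d_j$.

If $p_j\le\beta$, Lemma 3 gives $d_j\ge\rho(q_j^{(n)}-p_j)$. Since $q_j^{(n)}\ge q_j$,

$$p_jq_j^{(n)}+\beta(p_j-q_j^{(n)})\ge p_jq_j-\alpha d_j.$$

If $p_j>\beta$, Lemma 3 and $q_j^{(n)}\ge q_j$ give

$$d_j\ge q_j+\sigma\max\Big(p_j-q_j,\frac{q_j^2}{1-q_j}\Big)-p_j.$$

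By Lemma 4,

$$\frac{\Gamma p_j^2}{1+\Lambda p_j}\ge\frac{4\alpha p_j^2}{1+p_j}\ge p_jq_j-\alpha d_j.$$

Summing and using $\sum_jd_j\le0$ yields $\Gamma\sum_j\omega_j\ell_j^{(n)}\ge\sum_j\omega_jq_j$. Finally, $\ell_j^{(n)}\le(n/N)\ell_j$ and $\Gamma=2\Lambda/(1+a)$. The theorem follows from (7). □

## D Proof of Theorem 3

We use the Marčenko–Pastur theorem in the following form. Let $X$ be $N\times K$ with i.i.d. uniform signs, let $K/N\to\rho$, and let $z_N\to z>0$. Then $K^{-1}\mathrm{tr}(z_NI+X'X/N)^{-1}$ converges in probability to the positive root $m$ of $1/m=z+1/(1+\rho m)$.

(i) Here $\omega_j=1/N$, so Lemma 1(d) gives $\Theta^\circ(\nu)=\|\nu\|^2N/(2N-1)$. The law of $X$ is invariant under signed permutations of its columns, so $E[\Pi]$ is a multiple of $I$. With $z_N=1-K/N\to a^2$,

$$\Pi=I-z_N(z_NI+X'X/N)^{-1}.$$

The root is $m=1/(a(1+a))$, since then $1+\rho m=1/a$. Thus $K^{-1}\mathrm{tr}\,\Pi\to1-a^2m=1/(1+a)$ in probability, and in mean by boundedness. This gives the ratio. Theorem 2 gives the matching lower bound on $e_N$.

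(ii) Condition on $\nu$. Since $\tilde M$ prices every strategy, $E[(M-\tilde M)^2]=E[M^2]-E[\tilde M^2]$. By the Sherman–Morrison formula, $E[\tilde M^2]=E[1/(1+\nu'\Pi\nu)]$.

An own-stock strategy with mean $r$ has variance at least $r^2/\Theta^\circ(\nu)$. Hence

$$E[M^2]\ge(1-r)^2+\frac{r^2}{\Theta^\circ(\nu)}\ge\frac1{1+\Theta^\circ(\nu)}.$$

Given $\Pi$, the variable $\nu'\Pi\nu$ has mean $\theta^2\,\mathrm{tr}\,\Pi/K$ and variance at most $2\theta^4/K$. So $\nu'\Pi\nu\to\theta^2/(1+a)$ in probability. Likewise $\Theta^\circ(\nu)\to\theta^2/2$. Bounded convergence finishes the proof. □

## E Proof of Theorem 4

*Lower bounds.* Let $p_j=N\omega_j$. Apply Lemma 2 with $n=N$, $L=\Lambda(N-1)/N$, $\Gamma=1+L$, and $\beta=1/\Gamma$. For $p>\beta$ and $q\le1$,

$$\frac{\Gamma p^2}{1+Lp}-pq-\beta(p-q)=\frac{(p-1)^2}{\Gamma(1+Lp)}+(p-\beta)(1-q)\ge0.$$

Hence $\Gamma\sum_jp_j\ell_j\ge\sum_jp_jq_j+\beta\sum_j(p_j-q_j)$. The last sum is nonnegative by Lemma 1(b). So $\mathcal E\ge1/\Gamma=N/(N+(N-1)\Lambda)$.

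Next, apply Lemma 2 with $\beta=0$, $\Gamma=1$, and $L=\Lambda$, followed by Lemma 1(c):

$$\sum_jp_j\ell_j\ge\sum_j\frac{p_j^2}{1+\Lambda p_j}\ge\min\Big(\sigma,\frac1\Lambda\Big)\sum_j\frac{p_j^2}{p_j+\sigma}\ge\min\Big(\sigma,\frac1\Lambda\Big)\sum_jp_jq_j.$$

*Examples.* We use the following consequence of (5) here and in Appendix F. If every nonzero loading is $\sqrt\rho$ times a unit vector, then as $\rho\uparrow1$, $\Pi$ converges boundedly to the projection on the span of those vectors.

(i) Let $K=N$ and $b=\sqrt\rho\,u$, with $u$ uniform on the unit sphere. As $\rho\uparrow1$, $q_j\to1$ and $\ell_j\to N/(2N-1)$.

(ii) and (iii). For $\Lambda=1$, part (ii) follows from (i) and part (iii) is trivial. Let $\Lambda>1$ and $0<\epsilon<1/2$. Let $Z$ have mean one and take the two values $1-\epsilon$ and $1+(\Lambda-1)/\epsilon$. Then $E[Z^2]=\Lambda$. Put $\tau=1/(2\max Z)$.

Given $Z$, a stock is exposed with probability $\tau Z$. An exposed stock has $b=\sqrt\rho\,u$, with $u$ uniform on the unit sphere of $\mathbb R^K$. Other stocks have $b=0$.

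The density $h$ equals $Z$ on exposed stocks and $(1-\tau Z)/(1-\tau)$ on the others. Both have second moment at most $\Lambda$, because $\tau\le1/2$. All variance shares equal $\omega=\rho\tau/K$. Solving (6) as in Lemma 1(d) gives

$$\ell_j=\frac{N\omega}{1+(N-1)\Lambda\omega}.$$

For (iii), take $K=1$. As $N\to\infty$, $\ell_1\to1/\Lambda$ and $q_1\to1$.

For (ii), take $K=\lfloor(1-2\epsilon)\tau N\rfloor$. With probability tending to one, at least $K$ stocks are exposed, and their loadings then span $\mathbb R^K$ almost surely. Letting $\rho\uparrow1$ and then $N\to\infty$ gives $q_j\to1$ and $\ell_j\to1/(1+\Lambda-2\epsilon)$. Finally, let $\epsilon\downarrow0$. □

## F Proof of Theorem 5

Let $p_j=N\omega_j$. When $\Lambda=1$, Lemma 1(d) gives $p_j/(1+p_j)\le\ell_j\le p_j$.

**Part (i).** The inequality follows from Lemma 1(c), Lemma 1(d), and $p/(1+p)\ge\sigma p/(p+\sigma)$.

For sharpness, fix $0<\epsilon<\rho$. Let $b=(\sqrt{\rho-\epsilon},\sqrt{\epsilon/N}\,\xi)$, with $\xi$ uniform on $\{-1,1\}^N$. Each of the last $N$ factors has $\ell_j\le\epsilon$.

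For such a factor, let $w$ be the vector of the stocks' signs on that factor, demeaned across stocks. It has no exposure to the first factor, and

$$E[w'B\mathbf e_j]=\sqrt{\epsilon/N}\,(N-1),\qquad E[w'Cw]\le\sigma N+\frac\epsilon N\big(N^2+N(N-1)\big).$$

Hence $q_j\ge(1-1/N)^2\epsilon/(\sigma+2\epsilon)$. For $\eta<2$, the total weight of these factors in (7) is $N(\epsilon/N)^{\eta-1}\to\infty$, while that of the first factor is fixed. Thus $\limsup_N\mathcal E\le\sigma+2\epsilon$. Let $\epsilon\downarrow0$.

**Part (ii), lower bound.** Put $r_j=q_j-\ell_j\in[0,1]$, $\Delta=\sum_jr_j$, and $V=\sum_jp_j^{\eta-1}\ell_j$. By Lemma 1(b),

$$\Delta\le\sum_j(p_j-\ell_j)\le\sum_jp_j\ell_j.$$

We claim that $\sum_jr_j^\eta\le N^{|\eta-2|}V$. For $1\le\eta\le2$, the bound $p_j\le N$ gives $\sum_jr_j^\eta\le\Delta\le N^{2-\eta}V$. For $\eta>2$, Hölder's inequality and $\sum_j\ell_j\le N$ give

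$$\sum_jr_j^\eta\le\min(\Delta,\Delta^\eta)\le\Delta^{\eta-1}\le V\Big(\sum_j\ell_j\Big)^{\eta-2}\le N^{\eta-2}V.$$

If $p_j\ge1$, then $\ell_j\ge1/2$ and so $r_j\le\ell_j$. If $p_j<1$, then $p_j^\eta\le2p_j^{\eta-1}\ell_j$. Applying Hölder's inequality to the latter terms,

$$\sum_jp_j^{\eta-1}q_j\le2V+(2V)^{1-1/\eta}\big(N^{|\eta-2|}V\big)^{1/\eta}\le4N^{|1-2/\eta|}V.$$

**Part (ii), upper bound.** The case $\eta=2$ is trivial. In the other cases we take $b=\sqrt\rho\,u$ with $\|u\|=1$ and let $\rho\uparrow1$.

For $\eta<2$, let $u=(\sqrt{1-\epsilon},\sqrt\epsilon\,\xi)$, with $\xi$ uniform on the unit sphere of $\mathbb R^{N-1}$. The $N$ loadings span $\mathbb R^N$ almost surely, so $q_j\to1$. The last $N-1$ factors have $\ell_j\le2\epsilon$ and total weight $J=(N-1)^{2-\eta}\epsilon^{\eta-1}$. Therefore

$$e_N(1,1,\eta)\le(1-\epsilon)^{\eta-1}/J+2\epsilon.$$

If $\eta<1$, this tends to zero with $\epsilon$. If $1\le\eta<2$, choose $\epsilon=(N-1)^{1-2/\eta}$. Then $J=1/\epsilon$, and the bound is at most $3\epsilon\le5N^{1-2/\eta}$.

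For $\eta>2$, give each stock a uniform industry $k\in\{1,\dots,N^2\}$ and an independent uniform sign $\xi$. Let $u=\sqrt\epsilon\,\xi\,\mathbf e_0+\sqrt{1-\epsilon}\,\mathbf e_k$, with $\epsilon=N^{2/\eta-2}$.

Let $Y$ count the pairs of stocks with the same industry and opposite signs. Its summands are pairwise independent, and $E[Y]=(N-1)/(4N)\ge1/6$. Hence

$$\Pr(Y>0)\ge\frac{E[Y]^2}{E[Y^2]}\ge\frac{E[Y]}{1+E[Y]}\ge\frac17.$$

When $Y>0$, the loadings span $\mathbf e_0$. So the denominator of (7) is at least $\epsilon^{\eta-1}/7$ in the limit. The numerator is at most $N\sum_j\omega_j^\eta\le N(\epsilon^\eta+N^{2-2\eta})=2N\epsilon^\eta$. The ratio is at most $14N\epsilon=14N^{2/\eta-1}$.

**Part (iii).** Let $\pi$ and $Z$ be uniform on $\{-1,1\}$. Let $h(x)=1+\gamma Zx$, where $0<\gamma<1$ and $\gamma^2\le\Lambda-1$. Take $b(x)=(\sqrt{\rho-\epsilon},\sqrt\epsilon\,x)$ and $\nu=\mathbf e_2$.

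Every $g$ has the form $g_0+g_1x$. It satisfies $\int gb_2\,d\pi=\sqrt\epsilon\,g_1$ and $E[(\int gb_1h\,d\pi)^2]\ge(\rho-\epsilon)\gamma^2g_1^2$. By (6), $\ell_2\le2\epsilon/((\rho-\epsilon)\gamma^2)$ for all $N\ge2$.

Both types of stock have positive probability in each state, so $q_2\to1$ as $N\to\infty$ by (5). Let $\epsilon\downarrow0$. □

## G Proof of Proposition 1

Write $\tilde M=1-\tilde w'R$ and $r=E[\tilde w'R]=E[(\tilde w'R)^2]\le1$. Let $w=S\lambda_0$ be the projection of $\tilde w$ on the portfolios $S\lambda$, for the norm $E[\|w\|^2]^{1/2}$. Then

$$E[S'w]=E[S'\tilde w]=:y,\qquad E\|w\|^2=\mathrm{tr}\,\Sigma\cdot\lambda_0'\Psi\lambda_0\le E\|\tilde w\|^2.$$

In particular, $E[w'R]=y'\lambda_F=r$. By Jensen's inequality, $r\ge y'\Sigma_Fy+\sigma_\varepsilon E\|w\|^2$.

A quadratic form in the entries of $X$ with symmetric matrix $A$ has variance at most $\max(2,m_4-1)\|A\|_F^2$. Hence, for any vector $u$,

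$$\mathrm{Var}[u'S'S\lambda_0]\le\max(2,m_4-1)\,\mathrm{tr}(\Sigma^2)\,(u'\Psi u)(\lambda_0'\Psi\lambda_0).$$

Summing over a decomposition $\Sigma_F=\sum_ku_ku_k'$ gives

$$E[(w'R)^2]\le y'\Sigma_Fy+(1+\delta)\sigma_\varepsilon E\|w\|^2\le(1+\delta)r.$$

The portfolio $w/(1+\delta)$ then shows that $E[M^2]\le1-r/(1+\delta)$. Since $E[\tilde M^2]=1-r$,

$$E[(M-\tilde M)^2]=E[M^2]-E[\tilde M^2]\le\delta.\qquad□$$
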